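# The Replicated Softmax Is Not a Universal Topic Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—A layer of binary hidden units can model word counts through undirected edges, as in the Replicated Softmax, or through directed edges. We determine how well each model can fit a general bag-of-words source when neither the number of hidden units nor the weights are restricted. The worst-case Kullback–Leibler error of the directed model is exactly one nat per document. For the undirected model, with vocabulary size $M$ and document length $3\le D=o(M)$, it is $(1+o(1))(D-2)\log(M/D)$. The failure also occurs for typical sources: on a mixture of polylogarithmically many random topics, no Replicated Softmax has asymptotically lower perplexity than uniform guessing. We locate the number of topics at which this happens, up to logarithmic factors. The same mechanism prevents overfitting. At any width, $\tilde O(M^2D^2)$ documents suffice for generalization, and the exponent of $M$ is optimal.**

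## I. Introduction

Restricted Boltzmann Machines (RBMs) are universal approximators. With enough hidden units they approach any distribution on binary vectors [1], [2], [3], and the same holds for softmax visible units [4]. Lower bounds for these models therefore concern the size of the network [5].

For text, the standard RBM is the Replicated Softmax (RS-RBM) [6], in which all word positions share their weights. Its directed counterpart is the Replicated Softmax Belief Network (RSBN) [7], [8]. Carlson *et al.* [8] analyzed the two side by side and obtained majorization bounds that differ only in their dependence on the document length. Such bounds describe progress towards an optimum. They leave open how good that optimum can be.

Both models are mixtures of unigram distributions, so the natural question is whether they can approximate *every* such mixture. The universality theorems do not answer it, because they use separate weights for each position. Their constructions do handle components with disjoint supports [4], and in the opposite direction a mixture may need exponentially many components to imitate an RBM [9]. We know of no earlier result for overlapping topics at unlimited width.

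In this paper we show that the two models behave very differently. The reason is that an RS-RBM must give probability at most one to a document that repeats a single word. Together with convexity, these $M$ constraints limit the combined effect of all hidden units, however many there are.

Section II turns this observation into a decomposition of the negative log-likelihood, and gives a construction showing what the RS-RBM can still encode. Section III derives a generalization bound. Section IV treats random topics, and Section V computes the worst-case errors of both models. Longer proofs are in the Appendix.

Our main contributions are the asymptotically exact approximation errors, the threshold for the number of random topics, and a distribution-free generalization bound that involves neither the width nor the weights.

### A. Notation and Preliminaries

A document is a sequence $\boldsymbol a\in[M]^D$, with $M,D\ge2$, and $\boldsymbol v$ is its vector of word counts. A *topic* is a distribution $p$ on $[M]$. A *source* is a mixture $P=\int p^{\otimes D}d\pi(p)$; this includes Latent Dirichlet Allocation [10]. The uniform distribution on documents is $U$.

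For $\mathbf W\in\mathbb R^{M\times J}$ and biases $\boldsymbol b,\boldsymbol c$, the two models are

$$
\begin{aligned}
\text{RS-RBM:}\quad Q(\boldsymbol a)&\propto e^{\langle\boldsymbol c,\boldsymbol v\rangle}\prod_{j=1}^J\left(1+e^{\langle\mathbf W_{\cdot,j},\boldsymbol v\rangle+Db_j}\right),\\
\text{RSBN:}\quad Q(\boldsymbol a)&=\mathbb E_{\boldsymbol h}\prod_{d=1}^D\mathrm{softmax}(\boldsymbol c+\mathbf W\boldsymbol h)_{a_d},
\end{aligned}
$$

where the $h_j$ are independent Bernoulli variables with log-odds $b_j$. Let $\mathcal Q_{\rm und}$ and $\mathcal Q_{\rm dir}$ be the closures of these families over all $J$ and all parameters. Parameters may depend on $D$, so our lower bounds also cover models shared between lengths.

The cross-entropy is $H(P,Q)=\mathbb E_P[-\log Q]=H(P)+\mathrm{KL}(P\|Q)$. The perplexity of $Q$ on $P$ is $\exp(H(P,Q)/D)$. The positive and negative parts of a vector are $\boldsymbol w^+$ and $\boldsymbol w^-$, and $\odot$ is the entrywise product. The letter $C$ denotes a sufficiently large absolute constant, which may change between occurrences.

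## II. Code Lengths of the Undirected Model

### A. A Nonnegative Decomposition

For $\boldsymbol w\in\mathbb R^M$ define

$$\varphi_{\boldsymbol w}(\boldsymbol v)=\min\{\langle\boldsymbol w^+,\boldsymbol v\rangle,\langle\boldsymbol w^-,\boldsymbol v\rangle\}.$$

We call the nonnegative functions $v_m$ and $\varphi_{\boldsymbol w}$ *generators*.

**Lemma II.1.** *For every RS-RBM, $-\log Q$ is a finite nonnegative combination of generators.*

*Proof.* The input to a hidden unit takes finitely many values. On these values, the convex function $\log(1+e^t)$ equals an affine function plus a nonnegative combination of hinges $(t-\theta)_+$. Since $\sum_m v_m=D$, constants are linear functions of $\boldsymbol v$. Each hinge therefore has the form $\langle\boldsymbol w,\boldsymbol v\rangle_+=\langle\boldsymbol w^+,\boldsymbol v\rangle-\varphi_{\boldsymbol w}(\boldsymbol v)$, and

$$-\log Q(\boldsymbol a)=\sum_m\beta_mv_m+\sum_k\gamma_k\varphi_{\boldsymbol w_k}(\boldsymbol v),\qquad\gamma_k\ge0.$$

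Every $\varphi_{\boldsymbol w}$ vanishes on the document $(m,\dots,m)$. Hence $D\beta_m=-\log Q(m,\dots,m)\ge0$. ∎

Consequently, for finite measures $\mu,\nu$ on documents,

$$\int g\,d\mu\ge\int g\,d\nu\ \text{ for all generators }g\quad\Longrightarrow\quad\int-\log Q\,d\mu\ge\int-\log Q\,d\nu\ \text{ for all }Q\in\mathcal Q_{\rm und}.\tag{1}$$

The hypothesis involves one vector $\boldsymbol w$ at a time, so the width has disappeared. Only convexity of $\log(1+e^t)$ was used. Our lower bounds and generalization bound thus also hold for Gaussian or other scalar exponential-family hidden units [11].

### B. What Pairs of Words Can Encode

All of the sharpness claims below that involve pairs of words come from one construction.

**Theorem II.2.** *Let $p$ be a distribution and $r(\cdot|\cdot)$ a Markov kernel on $[M]$. There is a limit $Q$ of RS-RBMs with $M$ hidden units such that, for every document,*

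$$-\log Q(\boldsymbol a)\le2D+\frac1D\sum_{d=1}^D\Big[\log\frac1{p(a_d)}+\sum_{d'\ne d}\log\max\Big\{D,\frac1{r(a_{d'}|a_d)}\Big\}\Big].$$

The proof is in Appendix A. For a source $P$, take $p$ to be the law of $a_1$ and $r$ the law of $a_2$ given $a_1$. Then $H(P,Q)\le H(a_1)+(D-1)H(a_2|a_1)+D\log D+2D$. Since $H(P)\ge H(a_1,a_2)$,

$$\mathrm{KL}(P\|Q)\le(D-2)\log M+D\log D+2D.\tag{2}$$

Next, consider a family of documents in which each word co-occurs with at most $B\ge D$ words, itself included. Taking $p$ uniform and $r$ uniform on co-occurring words gives, throughout the family,

$$-\log Q(\boldsymbol a)\le\log M+(D-1)\log B+2D.\tag{3}$$

## III. Generalization at Unlimited Width

A sufficiently wide binary RBM can memorize any sample. An RS-RBM cannot.

**Theorem III.1.** *Let $P$ be any distribution on documents and let $\epsilon,\delta\in(0,1)$. Let $\hat P$ be the empirical distribution of*

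$$N\ge CM^2D^2\epsilon^{-4}\log\frac{MD}{\epsilon\delta}$$

*independent documents from $P$. With probability at least $1-\delta$, every $Q\in\mathcal Q_{\rm und}$ satisfies*

$$H\Big(P,\frac{Q+U}2\Big)\le H(\hat P,Q)+\epsilon D\log M+\log2.$$

The proof is in Appendix C. Mixing with $U$ costs at most one bit per document and protects against pairs of words absent from the sample.

The exponent of $M$ is optimal for every fixed $D$. Take $P=U$ and $N=\lceil M^{2-c}\rceil$ with $0<c<1$. With high probability each word occurs in at most $2ND/M$ documents. By (3), some $Q$ has training loss at most $(D-c(D-1))\log M+O_D(1)$. Every distribution has test loss at least $D\log M$, so the conclusion fails for $\epsilon<c/2$ and large $M$.

The closest earlier result is due to Gamarnik, Kızıldağ and Zadik [12]. They showed that two-layer regression networks with nonnegative output weights and small training error generalize at any width, under assumptions on the input distribution. Here the nonnegativity is forced by the model, and no distributional assumption is needed. Our proof also borrows two classical ideas. One is to approximate a positive combination of ridge functions by sampling, as in the theory of zonoids [13]. The other is to stratify a union bound by size, as in cut sparsification [14].

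## IV. Random Topics

Let $S_1,\dots,S_K$ be independent random sets, each containing each word independently with probability $\rho\le1/2$. The source $P_K$ chooses one of these sets uniformly and draws $D$ words uniformly from it.

The perplexity of $P_K$ itself is at most $K^{1/D}\max_i|S_i|$, which is about $\rho M$ for long documents. The construction in Section V-B shows that RSBNs with $K$ hidden units match this up to a factor $e^{1/D}$.

**Theorem IV.1.** *Write $\ell=\log(MK)$. Each of the following holds with probability at least $1-1/M$.*

*(i) Suppose that $\lambda\in(0,1)$, $\rho M\ge C\ell/\lambda^2$, $\lambda^{-2}\le D\le\lambda\rho M$, and*

$$K\rho^2\ge C\ell^3/\lambda^4.$$

*Then every $Q\in\mathcal Q_{\rm und}$ has perplexity at least $M^{1-C\lambda}$ on $P_K$.*

*(ii) Suppose that $\rho M\ge\max\{C\ell,D\}$. Then some $Q\in\mathcal Q_{\rm und}$ has perplexity at most $CM^{1+1/D}(K\rho^2+\rho\ell)$ on $P_K$.*

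The proof is in Appendix D. The deciding quantity $K\rho^2$ is the expected number of topics containing a given pair of words. We describe two cases.

*1) Dense topics:* Take $\rho=1/2$, $K=\lceil\log^9M\rceil$ and $\log^3M\le D\le M/\log^2M$. The source has perplexity $(\frac12+o(1))M$. With $\lambda=\log^{-5/4}M$, part (i) shows that every RS-RBM has perplexity at least $(1-o(1))M$. Uniform guessing has perplexity $M$.

*2) Sparse topics:* Take $\rho=M^{-\alpha}$ with $0<\alpha<1$, and $K=\lceil M^\kappa\rceil$. Let $D\to\infty$ with $D\le\rho M/\log M$. The source has perplexity $M^{1-\alpha+o(1)}$. If $\kappa<2\alpha$, an RS-RBM beats uniform guessing by a power of $M$. If $\kappa>2\alpha$, none does.

## V. Worst-Case Approximation Errors

Define

$$\Delta_{\rm und}(M,D)=\sup_{\text{sources }P}\ \inf_{Q\in\mathcal Q_{\rm und}}\mathrm{KL}(P\|Q),$$

and define $\Delta_{\rm dir}$ in the same way. A universal topic model would have error zero.

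### A. The Undirected Model

**Theorem V.1.** *We have $\Delta_{\rm und}(M,2)\le6$ for all $M$. As $M\to\infty$,*

$$\Delta_{\rm und}(M,D)=\begin{cases}(1+o(1))\,(D-2)\log(M/D),&D\ge3,\ D/M\to0,\\[2pt](1+o(1))\,\frac M2\log(D/M),&D/M\to\infty.\end{cases}$$

The proof is in Appendix E. The rates $D\log(M/D)$ and $\frac M2\log(D/M)$ are known from universal coding [15], [16]. They are achieved by a symmetric Pólya urn, which captures the tendency of words to recur [17] and has no topics. Thus, for long documents in either regime, the best RS-RBM fitted to the source has the same asymptotic worst-case error as one urn chosen without seeing the source.

### B. The Directed Model

**Theorem V.2.** $\displaystyle\sup_{M,D}\Delta_{\rm dir}(M,D)=1$.

For the upper bound, Carathéodory's theorem writes any source as a finite mixture $\sum_i\pi_ip_i^{\otimes D}$. Set $\boldsymbol c=0$, $\mathbf W_{\cdot,i}=\log p_i$ and $b_i=\log\pi_i$, taking limits if needed. Unit $i$ is the only active unit with probability $\pi_i/\prod_j(1+\pi_j)\ge\pi_i/e$. Hence $Q\ge P/e$.

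The lower bound is proved in Appendix F. It is an anti-concentration statement in the spirit of the $1/e$ bounds of Fox, Kwan and Sauermann [18], with many target points in place of one.

## VI. Discussion

The RS-RBM and the RSBN have nearly the same majorization bounds, but their best achievable losses can be far apart. The obstruction is specific to a single undirected layer. In the deep RS-RBM described in [8], the second layer multiplies the law of the first by an arbitrary RBM factor. By [2] this factor can concentrate on states with one active unit, so the deep model approximates every source.

Our constants are not optimized, and the results do not contradict the good performance of the RS-RBM on particular corpora [6], [8]. We have not determined the leading constant of $\Delta_{\rm und}$ when $D$ is proportional to $M$, or the exact perplexity exponent for $\alpha<\kappa<2\alpha$ in Section IV.

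## Appendix

### A. Proof of Theorem II.2

By compactness we may assume that $p$ and $r$ are positive. Set $\kappa(m,m')=Dr(m|m')$ for $m\ne m'$, and $\kappa(m,m)=1$. For $t>0$, the function $t^{v_m}+\prod_d\kappa(m,a_d)^{1/D}$ is the factor of one hidden unit, times a visible bias term. Use one such unit for each $m$, include the bias $\prod_dp(a_d)^{1/D}$, and let $t\to0$.

If $A$ is the set of words in $\boldsymbol a$, its unnormalized weight is

$$\prod_d\omega_d(\boldsymbol a)^{1/D}\prod_{m\notin A}\Big(1+\prod_d\kappa(m,a_d)^{1/D}\Big),\qquad\omega_d(\boldsymbol a)=p(a_d)\prod_{m\in A\setminus\{a_d\}}Dr(m|a_d).$$

By the AM–GM inequality, $\sum_{m\notin A}\prod_d\kappa(m,a_d)^{1/D}\le D$. The product over $m\notin A$ therefore lies in $[1,e^D]$.

To sum $\omega_d$ over documents, choose $a_d$ first and then the other positions in turn. At each position, new words contribute total weight at most $D$, and so do repeated words. Thus $\sum_{\boldsymbol a}\omega_d(\boldsymbol a)\le(2D)^{D-1}$. By AM–GM again, the partition function is at most $e^D(2D)^{D-1}$. Finally,

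$$\omega_d(\boldsymbol a)\ge D^{D-1}p(a_d)\prod_{d'\ne d}\min\{1/D,\ r(a_{d'}|a_d)\}.$$

Dividing by the partition function and taking logarithms proves the theorem. ∎

### B. A Sampling Lemma

Fix an integer $R\ge1$. A *grid event* has the form $\{\langle\bar{\boldsymbol x},\boldsymbol v\rangle\ge u,\ \langle\bar{\boldsymbol y},\boldsymbol v\rangle\ge u'\}$, where $u$, $u'$ and all entries of $\bar{\boldsymbol x},\bar{\boldsymbol y}$ lie in $\{0,1/R,\dots,1\}$. Its *size* is the total number of nonzero entries in $\bar{\boldsymbol x}$ and $\bar{\boldsymbol y}$. Hats denote empirical probabilities and expectations.

**Lemma B.1.** *Take $N$ independent copies of a random vector in $\mathbb R^M$, and let $\lambda,\delta\in(0,1)$. With probability at least $1-\delta$, every grid event $\mathcal E$, of any size $k$, satisfies*

$$\hat{\mathbb P}(\mathcal E)\ge(1-\lambda)\mathbb P(\mathcal E)-\frac{(k+2)\log(4MR/\delta)}{\lambda N}.$$

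*Proof.* We have $\mathbb Ee^{-\lambda N\hat{\mathbb P}(\mathcal E)}\le e^{-\lambda(1-\lambda)N\mathbb P(\mathcal E)}$. By Markov's inequality, a given event fails with probability at most $(\delta/(4MR))^{k+2}$. There are at most $(R+1)^2(2MR)^k$ events of size $k$. Sum over $k$. ∎

### C. Proof of Theorem III.1

We assume $\epsilon\le1/4$ and prove the bound with $4\epsilon$ in place of $\epsilon$.

*Removing rare pairs.* Put $\tau=\epsilon/M^2$ and start with $G$ equal to the support of $P$. Whenever the documents of $G$ containing both $m$ and $m'$ have $P$-mass in $(0,\tau)$, delete them; here $m=m'$ is allowed. Each pair is used at most once, so at the end $P(G)\ge1-\epsilon$. Replace the count vector of every document outside $G$ by zero. Probabilities and expectations below refer to this modified vector.

Let $R=\lceil D/\epsilon\rceil$ and $\Lambda=\log(4MR/\delta)$. The hypothesis gives $N\ge3DR\Lambda/(\tau\epsilon^2)$. Assume the conclusion of Lemma B.1 with $\lambda=\epsilon$.

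*The generators $\varphi=\varphi_{\boldsymbol w}$.* Fix $t>0$. Round $\min\{\boldsymbol w^+/t,1\}$ and $\min\{\boldsymbol w^-/t,1\}$ down to the grid to obtain $\bar{\boldsymbol x}$ and $\bar{\boldsymbol y}$. Take $u=u'=1-D/R$. The resulting event satisfies

$$\{\varphi\ge t\}\subseteq\mathcal E\subseteq\{\varphi\ge(1-\epsilon)t\}.$$

Set to zero the entries of all words that occur in no document of $G$ for which both inner products are positive. This does not change $\mathcal E$ on the support of the modified vector.

Each of the $k$ remaining words co-occurs in $G$ with a word of the opposite sign and nonzero rounded weight. It therefore occurs in documents with $\varphi\ge t/R$ of total mass at least $\tau$. A document contains at most $D$ words, so $k\tau\le D\,\mathbb P(\varphi\ge t/R)$.

If $k=0$ then $\mathcal E$ is empty, and otherwise $k+2\le3k$. In both cases,

$$\hat{\mathbb P}(\varphi\ge(1-\epsilon)t)\ge(1-\epsilon)\mathbb P(\varphi\ge t)-\frac\epsilon R\,\mathbb P(\varphi\ge t/R).$$

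Integration over $t$ gives $\hat{\mathbb E}\varphi\ge(1-3\epsilon)\mathbb E\varphi$.

*The generators $v_m$.* The events $\{v_m\ge j\}$, $1\le j\le D$, are grid events of size one. Summing over $j$ gives $\hat{\mathbb E}v_m\ge(1-\epsilon)\mathbb Ev_m-\epsilon\tau$. Since $\mathbb Ev_m$ is either zero or at least $\tau$, we get $\hat{\mathbb E}v_m\ge(1-2\epsilon)\mathbb Ev_m$.

*Conclusion.* Apply (1) to $\hat P$ and $(1-3\epsilon)P|_G$. With $f=\min\{-\log Q,\ D\log M\}$,

$$H(\hat P,Q)\ge(1-3\epsilon)\mathbb E_P[f\mathbf 1_G]\ge\mathbb E_Pf-4\epsilon D\log M.$$

Since $-\log\frac{Q+U}2\le f+\log2$, the theorem follows. ∎

### D. Proof of Theorem IV.1

For (ii), Chernoff bounds show that $1\le|S_i|\le2\rho M$ for all $i$, and that each word lies in at most $C(K\rho+\ell)$ sets. Apply (3) with $B=C\rho M(K\rho+\ell)$.

For (i), we may assume that $\lambda$ is below a small absolute constant. The hypotheses imply $\rho,\lambda\ge1/M$. Let $\boldsymbol\xi_i$ be the indicator vector of $S_i$, and let $\boldsymbol\xi$ be an independent copy. Set $L=30\ell/\lambda^2$, $k_0=\lceil2L/\rho\rceil$ and $R=\lceil M/\lambda\rceil$.

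*1) Three typical properties:* Each of the following fails with probability at most $M^{-2}$.

First, every $|S_i|$ lies in $(1\pm\lambda)\rho M$, and each word lies in at least $(1-\lambda)\rho K$ sets. This follows from Chernoff bounds and gives

$$\mathbb E_{P_K}v_m\ge(1-2\lambda)\mathbb E_Uv_m.\tag{4}$$

Second, the conclusion of Lemma B.1 holds for $\boldsymbol\xi_1,\dots,\boldsymbol\xi_K$ with $\delta=M^{-2}$.

Third, for every $\boldsymbol z\in[0,1/L]^M$ with $\rho\|\boldsymbol z\|_1\le2$,

$$\langle\boldsymbol z,\boldsymbol\xi_i\rangle\ge\rho\|\boldsymbol z\|_1-\lambda\quad\text{for all but at most }k_0\text{ indices }i.\tag{5}$$

To see this, fix a set $I$ of $k_0$ topics and a set $A$ of at most $k_0$ words. The binomial variable $\sum_{i\in I}|S_i\cap A|$ has mean at most $3Lk_0$. It falls $\lambda Lk_0$ below its mean with probability at most $e^{-5\ell k_0}$. There are at most $e^{2\ell k_0}$ pairs $(I,A)$, so with probability at least $1-M^{-2}$ this never happens. Each admissible $\boldsymbol z$ is a convex combination of the vectors $\mathbf 1_A/L$. The inequality in (5) thus holds on average over every such $I$, which proves (5).

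*2) One level set:* Fix $\boldsymbol w$. The variables $X=\langle\boldsymbol w^+,\boldsymbol\xi\rangle$ and $Y=\langle\boldsymbol w^-,\boldsymbol\xi\rangle$ are independent. Write $\varphi=\min\{X,Y\}$. For $t>0$ put

$$\boldsymbol z=\min\{\boldsymbol w^+/t,\ 1/L\},\qquad\boldsymbol x'=\boldsymbol w^+/t-\boldsymbol z,\qquad\mu_t=\min\{2,\ \rho\|\boldsymbol z\|_1\}.$$

If $\mu_t=2$, set $\bar{\boldsymbol x}=0$ and $u=0$. Otherwise, round $\min\{\boldsymbol x',1\}$ up to the grid to obtain $\bar{\boldsymbol x}$, and round $(1-\mu_t-\lambda)_+$ down to obtain $u$. In either case $\bar{\boldsymbol x}$ has at most $L\mu_t/\rho$ nonzero entries. The event $\mathcal E_X=\{\langle\bar{\boldsymbol x},\boldsymbol\xi\rangle\ge u\}$ has two properties.

(a) *The event $\{X\ge t\}\setminus\mathcal E_X$ has probability at most $\lambda\rho^2$.* It is empty if $\mu_t=2$. Otherwise it forces $\langle\boldsymbol z,\boldsymbol\xi\rangle>\mu_t+\lambda$. By Bernstein's inequality this has probability at most $e^{-\lambda^2L/5}\le M^{-6}$.

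(b) *For all but $k_0\mu_t/\lambda$ of the samples $\boldsymbol\xi_i$, the event $\mathcal E_X$ implies $X\ge(1-4\lambda)t$.* If $\mu_t=2$, apply (5) after scaling $\boldsymbol z$ down. Otherwise $\mathcal E_X$ gives $\langle\boldsymbol x',\boldsymbol\xi_i\rangle\ge1-\mu_t-3\lambda$, and we add (5). When $\mu_t\le\lambda$, inequality (5) has no exceptions.

Define $\mu_t'$ and $\mathcal E_Y$ in the same way from $\boldsymbol w^-$. Lemma B.1, applied to $\mathcal E_X\cap\mathcal E_Y$, gives

$$
\begin{aligned}
\hat{\mathbb P}(\varphi\ge(1-4\lambda)t)&\ge(1-\lambda)\mathbb P(\varphi\ge t)-2\lambda\rho^2-\frac{C\ell}{\lambda K}\Big(1+\frac{L(\mu_t+\mu_t')}\rho\Big)\\
&\ge(1-\lambda)\mathbb P(\varphi\ge t)-3\lambda\rho^2-\frac{\lambda\rho}\ell(\mu_t+\mu_t').
\end{aligned}\tag{6}
$$

The second line uses the hypothesis on $K$.

*3) Integration:* Let $T=\min\{\|\boldsymbol w^+\|_1,\|\boldsymbol w^-\|_1\}$, so that $\varphi\le T$. We may assume $T>0$. Put $X_T=\min\{X,T\}$.

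Any concave $\psi$ with $\psi(0)=0$ lies above its chord, so $\mathbb E\psi(Y)\ge\rho\,\psi(\|\boldsymbol w^-\|_1)$, and likewise for $X$. By independence,

$$\mathbb E\varphi\ge\rho\,\mathbb EX_T\ge\rho^2T.$$

Moreover, $\mathbb E\min\{X/t,1\}\ge1-\mathbb Ee^{-\langle\boldsymbol z,\boldsymbol\xi\rangle}\ge1-e^{-\mu_t/2}\ge\mu_t/4$. Jensen's inequality now yields

$$\int_0^T\mu_t\,dt\le4\,\mathbb E\Big[X_T\log\frac{eT}{X_T}\Big]\le4\log(e/\rho)\,\mathbb EX_T\le\frac{8\ell}\rho\,\mathbb E\varphi.$$

The same bound holds for $\mu_t'$. Integrating (6) over $(0,T)$ proves

$$\frac1K\sum_i\varphi_{\boldsymbol w}(\boldsymbol\xi_i)\ge(1-C\lambda)\,\mathbb E\varphi_{\boldsymbol w}(\boldsymbol\xi)\quad\text{for all }\boldsymbol w.\tag{7}$$

*4) From sets to documents:* Let $F_p(n)$ be the mean of $\varphi_{\boldsymbol w}$ on $n$ independent words from a topic $p$. It is nondecreasing in $n$. With the convention $0/0=0$,

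$$\varphi_{\boldsymbol w}(\boldsymbol v)=\sum_{d\ne d'}\frac{w^+_{a_d}w^-_{a_{d'}}}{\max\{\langle\boldsymbol w^+,\boldsymbol v\rangle,\langle\boldsymbol w^-,\boldsymbol v\rangle\}},$$

so $F_p(n)/(n(n-1))$ is nonincreasing for $n\ge2$. These two facts, with $F_p(0)=F_p(1)=0$, give

$$|F_p(n)-F_p(D)|\le\Big|\frac{n(n-1)}{D(D-1)}-1\Big|\,F_p(D).$$

If $n$ is Poisson with mean $(1+O(\lambda))D$, then $D\ge\lambda^{-2}$ implies

$$\mathbb EF_p(n)=(1+O(\lambda))F_p(D).\tag{8}$$

Let $\boldsymbol n$ have independent Poisson entries with mean $\theta=D/(\rho M)\le\lambda$. Apply (7) to $\boldsymbol w\odot\boldsymbol n$ and average over $\boldsymbol n$.

On the left, $\boldsymbol n\odot\boldsymbol\xi_i$ is the count vector of a Poisson number of words from $S_i$, with mean $(1\pm\lambda)D$. By (8), the left side becomes $(1+O(\lambda))\mathbb E_{P_K}\varphi_{\boldsymbol w}$.

On the right, $\boldsymbol n\odot\boldsymbol\xi$ dominates a vector of independent Bernoulli entries with mean $q=\rho(1-e^{-\theta})=(1+O(\lambda))D/M$. The function $\varphi_{\boldsymbol w}$ is nondecreasing and concave. Replacing a Bernoulli entry by a Poisson entry of the same mean cannot increase the expectation of a concave function. By (8), the expectation on the right is at least $(1-C\lambda)\mathbb E_U\varphi_{\boldsymbol w}$.

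Together with (4), this gives $\mathbb E_{P_K}g\ge(1-C\lambda)\mathbb E_Ug$ for all generators. By (1),

$$H(P_K,Q)\ge(1-C\lambda)H(U,Q)\ge(1-C\lambda)D\log M.\qquad∎$$

### E. Proof of Theorem V.1

*1) Upper bounds:* Inequality (2) gives the claim for $D=2$ and the upper bound for fixed $D\ge3$. For growing $D$ we use the urn

$$Q_\alpha(\boldsymbol a)=\frac{\prod_m\alpha^{(v_m)}}{(M\alpha)^{(D)}},$$

where $x^{(n)}$ is the rising factorial.

We first check that $Q_\alpha\in\mathcal Q_{\rm und}$. Up to an affine function of $v$,

$$\log\Gamma(v+\alpha)=\int_0^\infty(e^{-tv}-1+tv)\frac{e^{-\alpha t}}{t(1-e^{-t})}\,dt.$$

Thus $\log Q_\alpha$ is a limit of affine functions plus nonnegative combinations of terms $e^{-tv_m}$. Each term $\gamma e^{-tv_m}$ is the limit of $n\log(1+\gamma e^{-tv_m}/n)$, which is the contribution of $n$ identical hidden units.

The remaining estimates are standard. Every source satisfies $P(\boldsymbol a)\le\prod_m(v_m/D)^{v_m}$.

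For $D\le M$, take $\alpha=D/M$. Then $\alpha^{(v)}\ge(\alpha v/(2e))^v$ and $D^{(D)}\le(2D)^D$, so $\mathrm{KL}(P\|Q_\alpha)\le D\log(4eM/D)$.

For $D\ge M$, take $\alpha=1/2$. Then $\alpha^{(v)}\ge(v/e)^v$ and $\log\big[(M/2)^{(D)}\big]\le\int_{M/2}^{M/2+D}\log x\,dx$. These give $\mathrm{KL}(P\|Q_\alpha)\le\frac M2\log(e+2eD/M)$.

Any sequence has a subsequence on which $D$ is constant or tends to infinity, so the upper bounds follow.

*2) Lower bounds:* Let $\pi$ be any prior on topics and $P_\pi$ its source. Let $I_\pi=H(P_\pi)-D\,\mathbb E_\pi H(p)$ be the mutual information between topic and document. Take $\epsilon=\delta=1/(D\log M)$, and let $N$ be the least sample size allowed by Theorem III.1.

Draw $N$ independent topics from $\pi$, and let $P'$ be their equally weighted source. Draw one document from each topic. These documents are independent with law $P_\pi$. By Theorem III.1, the event

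$$\Omega=\Big\{\inf_{Q\in\mathcal Q_{\rm und}}H(\hat P,Q)\ge H(P_\pi)-2\Big\}$$

has probability at least $1-\delta$. Given the topics, the mean of $\hat P$ is $P'$. Hence

$$\inf_QH(P',Q)\ge(H(P_\pi)-2)\,\mathbb P(\Omega\mid\text{topics}),$$

and the right side has expectation at least $H(P_\pi)-3$. Also $\mathbb EH(P')\le\log N+D\,\mathbb E_\pi H(p)$. Therefore

$$\Delta_{\rm und}\ge I_\pi-\log N-3=I_\pi-2\log M-O(\log D+\log\log M).\tag{9}$$

Suppose $D/M\to0$. Let the topic be uniform on a uniformly chosen set of $s=\lceil D\log(M/D)\rceil$ words. Given the previous words, a word already seen has probability $1/s$, and an unseen word has probability at most $1/M$. Each word is unseen with probability at least $1-D/s$. Thus

$$I_\pi\ge D(1-D/s)\log(M/s)=(1-o(1))D\log(M/D).$$

The terms subtracted in (9) total $2\log(M/D)+o(D\log(M/D))$. Since $D\le3(D-2)$, the first case follows.

Suppose $D/M\to\infty$. Let $\pi$ be uniform on the simplex, parametrized by its first $d=M-1$ coordinates. Its differential entropy is $-\log d!\ge-d\log d$. Since $\mathbb E\|p-\boldsymbol v/D\|_2^2\le1/D$, the conditional differential entropy given the document is at most $\frac d2\log\frac{2\pi e}{dD}$. Hence $I_\pi\ge\frac d2\log\frac D{2\pi ed}$. The terms subtracted in (9) are $O(\log D)=o(M\log(D/M))$. ∎

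### F. Proof of the Lower Bound in Theorem V.2

Let $M=K+1$ and measure logits relative to the last word. The logits of an RSBN are then $\boldsymbol Y=\boldsymbol c+\sum_jh_j\boldsymbol w_j\in\mathbb R^K$. After replacing some $h_j$ by $1-h_j$, we may assume that $q_j=\mathbb P(h_j=1)\le1/2$. All norms here are $\ell_\infty$ norms. Let $B_i$ be the closed ball of radius $\delta<1/4$ around $\boldsymbol e_i$, and let $\mathcal T=\bigcup_iB_i$.

**Lemma F.1.** *For each $\eta\in(0,1)$ there is $n(\eta)$ with the following property. For every $K$ there is $\delta>0$ such that every such $\boldsymbol Y$ admits a set $I$ of at most $n(\eta)$ indices with*

$$\mathbb P\Big(\boldsymbol Y\in\bigcup_{i\notin I}B_i\Big)\le1/e+3\eta.$$

*Proof.* We first note a consequence of the geometry of $\mathcal T$. Suppose $\boldsymbol V,\boldsymbol V'$ are independent, and each gives probability at most $\theta$ to every ball of radius $2\delta$. Then, for every $\boldsymbol y$,

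$$\mathbb P(\boldsymbol y+\boldsymbol V+\boldsymbol V'\in\mathcal T)\le(2\theta)^{1/4}.\tag{10}$$

Indeed, take two independent copies of each variable. By two applications of Cauchy–Schwarz, the fourth power of the left side is at most the probability that all four sums $\boldsymbol y+\boldsymbol V_a+\boldsymbol V'_b$ lie in $\mathcal T$. If they lie in the balls $B_{i_{ab}}$, then $4\delta<1$ forces $\boldsymbol e_{i_{11}}+\boldsymbol e_{i_{22}}=\boldsymbol e_{i_{12}}+\boldsymbol e_{i_{21}}$. So $i_{11}$ equals $i_{12}$ or $i_{21}$, and one pair of copies is within distance $2\delta$. This has probability at most $2\theta$.

*Long units.* Call unit $j$ *long* if $\|\boldsymbol w_j\|>4\delta$. The *mass* of a set of units is the sum of their $q_j$.

We use Kleitman's theorem [19]: given $n$ vectors of norm at least one in a normed space, at most $\binom n{\lfloor n/2\rfloor}$ subsets have their sum in a given set of diameter less than one. Write each $h_j$ as a Bernoulli$(2q_j)$ variable times a fair coin, and condition on the first factors. It follows that a sum over long units of mass $\Lambda$ gives probability at most $C/\sqrt\Lambda$ to every ball of radius $2\delta$.

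If the long units have mass above a suitable $\Lambda_0(\eta)$, split them into two groups whose masses differ by at most $1/2$. Then (10) gives $\mathbb P(\boldsymbol Y\in\mathcal T)\le\eta$. We may therefore assume that their mass is at most $\Lambda_0$.

*Short units.* Let $\boldsymbol Z$ be the sum over the other units. If some coordinate of $\boldsymbol Z$ has variance at least $\delta$, the Berry–Esseen theorem gives $\mathbb P(\boldsymbol Y\in\mathcal T)\le CK\sqrt\delta$. This is at most $\eta$ for small $\delta$, and we are done. Otherwise, Chebyshev's inequality gives $\mathbb P(\|\boldsymbol Z-\mathbb E\boldsymbol Z\|>1/8)\le64K\delta\le\eta$.

*Counting active units.* Choose $\theta=\theta(\eta)>0$ with

$$e^{\theta-1}+4(2\theta\Lambda_0^7)^{1/4}\le1/e+\eta.$$

Call a long unit $j$ *crowded* if the long units with vectors within $4\delta$ of $\boldsymbol w_j$ have mass at least $\theta$. Otherwise call it *isolated*. By packing, at most $\Lambda_0/\theta$ balls of radius $8\delta$ cover the crowded vectors. Every ball of radius $2\delta$ carries isolated mass less than $\theta$.

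Let $\Lambda_1\le\Lambda_0$ be the total isolated mass, and let $N$ be the number of active isolated units. Then

$$\mathbb P(N=1)\le\Lambda_1e^{\theta-\Lambda_1}\le e^{\theta-1}.$$

For $N\ge2$, sum over pairs of isolated units and switch both off. Using $q_j\le1/2$ and then (10),

$$\mathbb P(N\ge2,\ \boldsymbol Y\in\mathcal T)\le4\sum_{j,k}q_jq_k\,\mathbb P(\boldsymbol Y+\boldsymbol w_j+\boldsymbol w_k\in\mathcal T)\le4(2\theta\Lambda_1^7)^{1/4}.$$

Finally, outside an event of probability $2\eta$, at most $\Lambda_0/\eta$ long units are active and $\|\boldsymbol Z-\mathbb E\boldsymbol Z\|\le1/8$. If also $N=0$, then $\boldsymbol Y$ is within $1/8+8\delta\Lambda_0/\eta$ of one of at most $n(\eta)=(1+\Lambda_0/\theta)^{\Lambda_0/\eta}$ fixed points. For small $\delta$ this radius is at most $1/4$, so each such neighborhood meets at most one $B_i$. Let $I$ consist of those indices. ∎

Now let $P$ be the equally weighted source whose topics have logits $\boldsymbol e_1,\dots,\boldsymbol e_K$. Choose $\zeta>0$ so that every distribution within $2\zeta$ of topic $i$ has logits in $B_i$. Given an RSBN $Q$, let $\mathcal A$ be the event that $\boldsymbol v/D$ is within $\zeta$ of some topic $i\notin I$.

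Empirical word frequencies converge uniformly over all topics. As $D\to\infty$, uniformly in $Q$,

$$P(\mathcal A)\ge1-n(\eta)/K-o(1),\qquad Q(\mathcal A)\le1/e+3\eta+o(1).$$

Apply the data-processing inequality to $\mathbf 1_{\mathcal A}$. Letting $D\to\infty$, then $K\to\infty$, and then $\eta\to0$ gives $\sup_{M,D}\Delta_{\rm dir}\ge1$. ∎
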